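# A Short Proof That Optimal Estimates Discount a Manipulable Binary Report

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal with squared-error loss commits to a rule for estimating an agent's quality from a binary report. The agent has one of two types and can misreport it at an independent, nonnegative random cost with positive density. It is known that every optimal rule is a weighted average of the conditional and unconditional means of quality. We give a shorter proof, with no case analysis and no calculus. It writes the gain from using the report as a product of two factors, and one comparison then gives both bounds on the weight.

## 1 Introduction

A search engine that is paid by the click needs good forecasts of click-through rates (CTRs). It builds them from features such as an ad's landing page. Advertisers control these features and benefit from high forecasts, so the more a feature is rewarded, the more often it is faked. The search engine can therefore gain accuracy by using forecasts that do not match its own data.

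**Example 1.** Half of all ads have a CTR of 2 and half have a CTR of 6, in percentage points. Each kind has its own style of landing page. An advertiser values a forecast at face value and can adopt the other style at a cost $c$, where $\Pr[c\ge d]=6/(6+d)$ for $d\ge0$.

Suppose the good style is scored 5 and the bad style is scored $a\le5$. Scoring every ad 5 would give a mean squared error of 5. Under the two-score rule, a fraction $3/(11-a)$ of all ads show the bad style, and each of them saves the search engine $9-(a-2)^2$. The error is therefore
$$5-\frac{3}{11-a}\,\bigl(9-(a-2)^2\bigr).$$
At $a=2$, each score equals the average CTR of the ads that receive it, and the error is 2. Lowering $a$ reduces both factors of the product. Raising it to $5/2$ brings the error down to $65/34$.

The main theorem of [1], its Proposition 2, says that in two-type problems of this kind every optimal forecast has the form $\alpha E[y\mid x]+(1-\alpha)E[y]$ with $0\le\alpha\le1$. The proof there shows that an optimal rule is unbiased and solves for a real number $\alpha$. It then needs two separate arguments. An expansion of the squared error around the constant rule excludes $\alpha<0$. A comparison of two rules across three groups of agents excludes $\alpha>1$.

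We replace both arguments by one inequality for the product seen in Example 1. The point is to label the reports by the estimates they receive, without asking which type is better, and to raise the lower estimate no further than the higher one. The lower estimate is then trapped between the conditional and unconditional means, so $\alpha$ lies in $[0,1]$ as soon as it is defined.

Several ingredients have precedents. From [1] we keep the shift by a constant, the use of the mean to pass from one report to the other, and the idea of raising an estimate that is too low. Lam [4, Theorem 3] fixes the top score and truncates the conditional mean there, in a model where the set of manipulators does not respond to the rule. Frankel and Kartik [2] and Ball [3] prove related results on underusing manipulable data, for linear rules and continuous actions. We know of no proof of the two-type theorem other than that in [1], and we invoke no result from any of these papers.

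## 2 The Model

An agent has a type $\theta\in\{0,1\}$ and a bounded characteristic $y$, neither of which the principal sees. Write
$$p_i=\Pr[\theta=i]>0,\qquad \mu_i=E[y\mid\theta=i],\qquad \mu=E[y],$$
and assume $\mu_0<\mu_1$.

The principal commits to an *estimation function* $g:\{0,1\}\to\mathbb R$. The agent then chooses a report $x$ to maximize
$$g(x)-c\,\mathbf 1_{\{x\ne\theta\}}.$$
The cost $c$ is nonnegative and independent of $(\theta,y)$. Its distribution function $F$ is continuous and has a density that is positive on $(0,\infty)$. This is the model of [1]. We have spelled out the nonnegativity and independence of the cost, on which the proofs there also rely.

Ties have probability zero, and we resolve them in favor of the truth. The agent thus misreports exactly when $g(1-\theta)-g(\theta)>c$. Let $X_g$ be the resulting report. Since costs are unbounded, both reports have positive probability. The principal's loss is
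$$L(g)=E\bigl[(y-g(X_g))^2\bigr],$$
and $g$ is *optimal* if it minimizes $L$ over all estimation functions.

## 3 Results

Section 3.1 proves the main theorem and then draws two supplements from the same formula: an optimum exists, and its weight is interior when $F'>0$. Section 3.2 connects the theorem to learning from data. The proof of Proposition 2 depends on nothing that follows it.

### 3.1 Estimation Functions

**Proposition 2.** *If $g$ is optimal, there is an $\alpha\in[0,1]$ such that*
$$g(x)=\alpha\,E[y\mid X_g=x]+(1-\alpha)\,E[y]\qquad\text{for }x=0,1.\tag{1}$$

**Proof.** For any estimation function $g$, name the two reports $\ell$ and $h$ so that $a=g(\ell)\le g(h)=b$. Nobody pays for the lower estimate, so the agents who report $\ell$ are exactly those of type $\ell$ with $c\ge b-a$. Their mean value of $y$ is $\mu_\ell$, and everyone else receives $b$. Since $(y-b)^2-(y-a)^2$ is affine in $y$,
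$$L(g)=E[(y-b)^2]-\underbrace{p_\ell\Pr[c\ge b-a]}_{P(a)}\;\underbrace{\bigl((b-\mu_\ell)^2-(a-\mu_\ell)^2\bigr)}_{B(a)}.\tag{2}$$

Hold $\ell$ and $b$ fixed and let $a$ range over $(-\infty,b]$. The factor $P$ is positive and nondecreasing. The factor $B$ has its unique maximum at $t=\min\{\mu_\ell,b\}$, and $B(t)\ge B(b)=0$. Hence
$$a<t\quad\Longrightarrow\quad P(a)B(a)<P(a)B(t)\le P(t)B(t),\tag{3}$$
so an optimal $g$ has $a\ge t$.

Adding a constant to $g$ changes no report, so an optimal $g$ also has mean error zero: $E[g(X_g)]=\mu$. In particular $a\le\mu\le b$, which gives
$$\min\{\mu_\ell,\mu\}\le t\le a\le\mu.$$
Thus $a=\alpha\mu_\ell+(1-\alpha)\mu$ for some $\alpha\in[0,1]$. This is (1) at $x=\ell$. Both sides of (1) average to $\mu$ over the distribution of $X_g$, so they agree at $x=h$ as well. ∎

The proof does not use the ordering of $\mu_0$ and $\mu_1$, the density, or the continuity of $F$. It applies unchanged to any independent cost that is nonnegative and unbounded, with ties resolved in favor of the truth.

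Formula (2) also yields the existence of an optimum, which [1] takes as given, and the exclusion of the weights 0 and 1, which is sketched in [1, Proposition 6]. For the weight 1 we follow that sketch in setting a first-order gain against a second-order loss. The same reasoning appears in [2].

**Proposition 3.** *An optimal estimation function exists, and every optimal function has $\alpha>0$ in (1). If $F$ has a positive derivative at every $c>0$, then also $\alpha<1$.*

**Proof.** Fix $\ell$. Every agent of type $h$ receives $b$, so $L(g)\ge p_h(b-\mu_h)^2$. In minimizing $L$ we may therefore confine $b$ to a compact interval. By (3) we may also require $\min\{\mu_\ell,b\}\le a\le b$. The right side of (2) is continuous on this compact set and attains its minimum there. The better of the two choices of $\ell$ gives an optimum.

If an optimal $g$ were constant, it would equal $\mu$. Take $\ell=0$ and $b=\mu$ in (2). Moving $a$ from $\mu$ to $\mu_0$ raises $PB$ from zero to $P(\mu_0)(\mu-\mu_0)^2>0$, a contradiction. Every optimum therefore has $a<b$, and so $\alpha>0$.

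Finally, suppose that $F'>0$ on $(0,\infty)$ and that $\alpha=1$. Then $a=\mu_\ell<b$, so $B'(a)=0$ and
$$(PB)'(a)=p_\ell\,F'(b-a)\,(b-a)^2>0.$$
A small increase in $a$ lowers the loss, again a contradiction. ∎

### 3.2 Estimation Strategies

A principal who does not know the distribution of $y$ can fix a weight $\alpha$ and repeatedly recompute the right side of (1) from sample averages. This is the *estimation strategy* with weight $\alpha$. It is assumed in [1] that such a strategy converges to a solution of (1), and we do not prove convergence either. The next result, which is [1, Proposition 4] for weights in $[0,1]$, identifies the limit.

**Proposition 4.** *For each $\alpha\in[0,1]$, at most one estimation function satisfies (1).*

**Proof.** Averaging (1) gives $E[g(X_g)]=\mu$. If $g(1)<g(0)$, only type 1 reports 1, so
$$g(0)>g(1)=\alpha\mu_1+(1-\alpha)\mu\ge\mu,$$
and the average estimate would exceed $\mu$. Hence $d=g(1)-g(0)\ge0$.

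Only type 0 now reports 0, so (1) gives $g(0)=\mu-\alpha(\mu-\mu_0)$. The condition $E[g(X_g)]=\mu$ becomes
$$d\,\bigl(p_1+p_0F(d)\bigr)=\alpha(\mu-\mu_0).$$
The left side is strictly increasing in $d\ge0$. Thus $\alpha$ determines both $g(0)$ and $d$. ∎

**Corollary 5.** *Let $g^*$ be optimal, with weight $\alpha^*$. If the estimation strategy with weight $\alpha^*$ converges to a solution of (1) for that weight, its limit is $g^*$.*

**Proof.** By Proposition 2, $g^*$ is such a solution. By Proposition 4 there is no other. ∎

## 4 Conclusion

In the two-type model, the principal's gain over giving everyone the top estimate is the mass of agents who accept the lower estimate, multiplied by the accuracy gained on each. When the lower estimate falls short of both their mean and the top estimate, raising it to the smaller of the two improves the second factor without harming the first. Together with unbiasedness, this one comparison shows that the optimal estimate is a weighted average of the conditional and unconditional means.
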